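\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the collapse of multiclass processor sharing and random order networks to a single server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an open network of $J\ge2$ single server stations with Poisson arrivals, exponential service times and Markovian routing. Each station uses FIFO, multiclass processor sharing (MPS) or multiclass random order service (MROS). The last two families include discriminatory processor sharing, discriminatory random order service (DROS) and class-based fair queueing. We determine, up to its boundary, the set of station loads that guarantees stability for every routing. Call a station neutral if it has one class, or uses FIFO with equal service rates, egalitarian processor sharing, or DROS with weights proportional to the service rates. If all stations are neutral, it suffices that each load be below one. If even one station is not neutral, the guarantee shrinks to the requirement that the \emph{sum} of the loads be below one. Arbitrarily near any load vector with a larger sum there is a routing, with many revisits, under which the network is transient and, with positive probability, keeps hardly more than one server busy on average. In particular, replacing processor sharing by random order service at one of two stations can destroy stability at loads just above $1/2$, however close two distinct service rates may be.
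\end{abstract}

\section{Introduction}

Consider a network of single server stations through which customers move, changing class as they go. Each station divides its effort according to a multiclass scheduling policy. Under discriminatory processor sharing (DPS), every customer present is served at a rate proportional to the weight of its class \cite{Kl,FMI}. Discriminatory random order service (DROS) uses the same proportions as probabilities for picking the next customer \cite{HW}. Generalized processor sharing (GPS) \cite{PG} applies the weights only to the oldest customer of each class. So does its randomized nonpreemptive version, which is called weighted fair queueing (WFQ) in \cite{AB}.

Avrachenkov and Bodas \cite{AB} placed these four policies in two families, MPS and MROS. Extending the single class result of Borst et al.\ \cite{BBMN}, they considered one station with Poisson arrivals and a common exponential service rate. They proved that the waiting time tail under MROS equals the load times the sojourn time tail under MPS, and observed that the equivalence fails in general when the rates differ. One might hope that little is lost when the rates are close, or when nearly equal weights are used in place of equal ones. We ask how much can be lost in a network, where stability itself is at stake.

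Networks of egalitarian processor sharing stations and of FIFO stations with equal service rates have a product form, and are stable when every station has load below one \cite{BCMP,Ke}. Bramson \cite{B96a,B96b} proved the stability of the corresponding fluid models by means of entropy functions. On the other hand, subcritical networks can be unstable under priorities \cite{LK,RS}, FIFO \cite{B94a,Se}, LIFO \cite{B21}, and GPS with badly chosen weights \cite{AM}; see \cite{B08} for a survey. The closest result to ours is \cite{B94b}, which gives unstable FIFO networks with arbitrarily small loads, using many stations and a mixture of slow and very quick services.

In these examples the network parameters are chosen to produce instability. Here the number of stations, their policies, their weights and their service rates are all given, and only the routing is free. We show that just two things can happen. If every station is neutral, in the sense of Section~2, the network is stable whenever $\max_j\rho_j<1$, where $\rho_j$ is the load of station $j$. Otherwise it is stable whenever $\sum_j\rho_j<1$, as it is for trivial reasons, and \emph{this condition cannot be relaxed}. One non-neutral station is enough. Its load and its departure from neutrality may both be arbitrarily small. To our knowledge this is new even for two FIFO stations.

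The cause is synchronization. We send the customers round a long circuit on which they travel as a tight group. The group passes from one station to the next over a short stretch where customers visit both stations and bring them almost equal amounts of work. This handover barely distorts the group. At the non-neutral station the group is compressed by a fixed factor on every lap, and this keeps it together. Hence only one station has work to do for most of the time. The handover was suggested by the link between queueing networks and bandwidth sharing \cite{Wa}. Groups of classes that behave as one server are familiar from the virtual stations of \cite{DV}, and synchronized states of large priority networks were found in \cite{RSV}. We pass from fluid models to stochastic networks in the manner of \cite{RS,Da,Me}.

\textit{Organization:} Section~2 describes the networks and their fluid models. Section~3 states the theorem, deduces it from three lemmas, proves the lemmas, and specializes the result to the policies above. Section~4 discusses its scope.

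\textit{Notation:} We write $|Q(t)|$ for the number of customers in the network, $B(t)$ for the number of busy servers, and $y_\pm=\max(\pm y,0)$. A dot denotes a time derivative, and relations between derivatives hold almost everywhere.

\textit{Assumptions:} There are $J\ge2$ stations, each with one server of unit speed and unlimited waiting room. External arrivals are Poisson, service requirements are exponential, and routing is Markovian. All of these are mutually independent.

\section{Networks of multiclass scheduling stations}

A station has $N\ge1$ classes. Class $i$ has a service rate $\mu_i>0$, a weight $p_i>0$ and a limit $\alpha_i\in\{1,2,\dots,\infty\}$. These data and the policy may vary from station to station.

Under MPS$(\bar\alpha)$, if $n_i$ customers of class $i$ are present, the oldest $\beta_i=\min(n_i,\alpha_i)$ of them are eligible. Each of these receives the fraction $p_i/\sum_lp_l\beta_l$ of the server. Under MROS$(\bar\alpha)$, service is nonpreemptive, $n_i$ counts only waiting customers, and the same fraction is the probability that an eligible customer is served next. Taking all $\alpha_i=\infty$ gives DPS and DROS, and taking all $\alpha_i=1$ gives GPS and WFQ. Under FIFO, customers are served in order of arrival regardless of class.

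A station is \emph{neutral} if $N=1$, or if it uses
\begin{itemize}
\item FIFO, with $\mu_1=\dots=\mu_N$; or
\item DPS, with $p_1=\dots=p_N$; or
\item DROS, with $p_1/\mu_1=\dots=p_N/\mu_N$.
\end{itemize}

A \emph{routing} consists of a finite set of stages, each attached to a station and to one of its classes, together with external arrival rates $\nu_k$ and a substochastic matrix $P$ of spectral radius less than one. After service in stage $k$ a customer moves to stage $l$ with probability $P_{kl}$, and leaves with the remaining probability. The solution of $\lambda_k=\nu_k+\sum_l\lambda_lP_{lk}$ is assumed positive. The load $\rho_j$ is the sum, over the stages $k$ at station $j$, of $\lambda_k$ times the mean service time.

The state lists the stages of the customers at each station in order of arrival, and marks the customer in service at each MROS station. On the states reachable from the empty state, this is an irreducible Markov chain.

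\begin{remark}
A policy sees the class of a customer but not its stage. Thus GPS and WFQ are class-based here: the stages that share a class also share a queue.
\end{remark}

We shall build routings from the following \emph{visits}. Each has a mean work $m$ and an effective weight $w$, and each station has one of two fluid types.
\begin{center}
\begin{tabular}{lllll}
policy & type & visit & $m$ & $w$\\\hline
DPS & sharing & class $i$ & $1/\mu_i$ & $p_i$\\
DROS & sharing & class $i$ & $1/\mu_i$ & $p_i/\mu_i$\\
FIFO & ordered & class $i$ & $1/\mu_i$ & $m$\\
MPS or MROS with $\alpha_1<\infty$ & ordered & class $1$ & $1/\mu_1$ & $m$\\
 & & compound (if $N\ge2$) & $1/\mu_1+\theta/\mu_2$ & $m$
\end{tabular}
\end{center}
The last two rows cover every station with a finite limit, after relabelling its classes. A compound visit is a class 1 service followed, with probability $\theta$, by an \emph{auxiliary} class 2 service at the same station. Here
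\[
\theta=\frac1{2+2\Gamma},\qquad \Gamma=\frac{\alpha_1p_1}{p_2}\max\Big(1,\frac{\mu_1}{\mu_2}\Big).
\]
Observe that a station is neutral exactly when all its visits have the same $w$.

In the fluid model a compound visit counts as one stage. A \emph{fluid solution} consists of Lipschitz functions $n_k\ge0$ and $D_k$ on $[0,\infty)$, with $D_k$ nondecreasing and $D_k(0)=0$, that satisfy the following equations. Put $W_j=\sum_{k\in j}w_kn_k$, the sum being over the stages at station $j$. Then
\begin{gather}
n_k(t)=n_k(0)+A_k(t)-D_k(t),\qquad A_k(t)=\nu_kt+\sum_lP_{lk}D_l(t),\label{f1}\\
\sum_{k\in j}m_k\dot D_k\le1,\quad\text{with equality when }W_j>0,\label{f2}\\
m_k\dot D_k=w_kn_k/W_j\quad\text{when }W_j>0,\quad\text{for $k$ at a sharing station }j,\label{f3}\\
D_k(t+W_j(t))=D_k(t)+n_k(t)\quad\text{for $k$ at an ordered station }j.\label{f4}
\end{gather}
These equations are invariant under time shifts and under the scaling $n(t)\mapsto n(rt)/r$. We call $|n|=\sum_kn_k$ the mass.

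\section{Comparing the stability regions of neutral and non-neutral networks}

Our main result is part (iii) below. Part (i) is elementary. Part (ii) is essentially due to \cite{BCMP,Ke,B96a,B96b}, and we include a proof because the two types of station may be mixed.

\begin{theorem}\label{main}
Fix $J\ge2$ stations, each using FIFO, MPS or MROS.
\begin{enumerate}
\item[(i)] Every routing with $\sum_j\rho_j<1$ gives a positive recurrent network.
\item[(ii)] If all stations are neutral, so does every routing with $\max_j\rho_j<1$.
\item[(iii)] Suppose that some station is not neutral. Let $\rho^*\in(0,\infty)^J$ satisfy $\sum_j\rho_j^*>1$, and let $\eta>0$. Then there is a routing with $\max_j|\rho_j-\rho_j^*|<\eta$ for which the network is transient. Moreover, from any initial state, with positive probability
\[
\liminf_{t\to\infty}\frac{|Q(t)|}t>0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\int_0^tB(s)\,ds\le1+\eta .
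\]
\end{enumerate}
\end{theorem}

\subsection{The routing and the proof of the theorem}

We first describe the routing for (iii). Number the stations $0,\dots,J-1$ and read station indices modulo $J$. At station $j$ choose a \emph{heavy} visit $(m_j^h,w_j^h)$ with the largest $w$ and a \emph{light} visit $(m_j^\ell,w_j^\ell)$ with the smallest. They may coincide. Put
\[
\kappa_j=w_j^h/w_j^\ell,\qquad \kappa=\max_j\kappa_j>1,\qquad \varrho=\sum_j\rho_j^*,\qquad g=1-1/\varrho>0 .
\]
There are four parameters, chosen \emph{in this order}: $\Lambda$ large, $\eps$ small, $q$ small and $L$ large. We set $\delta=\eps^3$. Positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the stations and on $\rho^*$. Constants $C_\Lambda$ may also depend on $\Lambda$.

Let $\Lambda_j=\Lambda\rho^*_j/\varrho$, $u_0=0$ and $u_j=u_{j-1}+\Lambda_j$ for $j\in\mathbb Z$. On the circle $\mathbb R/\Lambda\mathbb Z$, call $[u_{j-1}+8,u_j)$ \emph{run} $j$ and $[u_j,u_j+8)$ \emph{bridge} $j$. Define
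\[
b_j=\big(1/m_j^\ell+1/m_{j+1}^h\big)^{-1},\qquad f_j=b_j/m_{j+1}^h,\qquad\text{so that}\quad 1-f_j=b_j/m_j^\ell .
\]
Cut run $j$ into $\lceil(\Lambda_j-8)L/m_j^h\rceil$ equal steps, and each half of bridge $j$ into $\lceil4L/b_j\rceil$ equal steps. The left endpoints of the steps are the \emph{positions}, and $\Delta_x$ is the length of the step at $x$. Customers move round the circle and make one visit at each position, as follows.
\begin{itemize}
\item In run $j$, the visit is a heavy visit to station $j$.
\item In bridge $j$, it is a heavy visit to station $j+1$ with probability $f_j-\eps$ in the first half and $f_j+\eps$ in the second half. Otherwise it is a light visit to station $j$. As an exception, the visit at $u_j$ is always the light one.
\item On completing a lap, that is, on returning to position $0$, a customer leaves with probability $q$.
\item Customers arrive at rate $\lambda=\varrho q/(L\Lambda)$ to an \emph{entry stage}. There they make a geometric number of heavy visits to station $0$, with mean $K=L\Lambda_1/\delta$, and then go to position $0$.
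\end{itemize}
A lap brings on average $(\Lambda_j+8)L+O(1)$ work to station $j$, and a customer makes $1/q$ laps on average. Therefore
\begin{equation}\label{loads}
\rho_j=\rho_j^*+O(1/\Lambda)+O(q/\delta).
\end{equation}
Let $z_0$ be the midpoint of run $1$. Customers, or fluid, are \emph{in place} if they are in a non-auxiliary stage whose position is within $1/2$ of $z_0$. Otherwise they are \emph{out of place}.

The proof rests on three lemmas, which are stated and proved after it. Lemma~\ref{limit} identifies the fluid limits. Lemma~\ref{cycle} shows that fluid which is mostly in place returns to its place with more mass. Lemma~\ref{neutral} shows that neutral fluid networks drain.

\begin{proof}[Proof of Theorem~\ref{main}]
For any routing, let $\Omega(t)$ be the expected total work still required, at all stations, by the customers present at time $t$. It is a linear function of the numbers of customers in the stages, and
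\begin{equation}\label{work}
\Omega(t)-t\sum_j\rho_j+\int_0^tB(s)\,ds
\end{equation}
is a martingale with bounded jumps and bounded jump rates. Since $B\ge1$ off the empty state, Foster's criterion gives (i).

For (ii), Lemmas~\ref{limit} and~\ref{neutral} give a $T_0$ such that $|Q(T_0M)|/M\to0$ in probability, uniformly over initial states with $M\to\infty$ customers. As $|Q|$ is at most $M$ plus a Poisson count, the convergence also holds in mean. This implies positive recurrence by the state-dependent form of Foster's criterion; see \cite{Da,B08}.

For (iii), fix $0<\chi<g/10$ and choose the parameters as in Lemma~\ref{cycle}. Then $\vartheta=(1+2\chi)/(1+g-\chi)<1$. Fix $\delta'\in(\vartheta\delta/2,\delta/2)$ and a small $\delta''>0$. Let $\mathcal K$ be the set of states in which a fraction at most $\delta'$ of the customers is out of place, and a fraction at most $\delta''$ is in auxiliary stages. Say that a path starting in $\mathcal K$ with $M$ customers \emph{succeeds} if, at some time $T\in[M/(2\lambda),3M/\lambda]$, it is in $\mathcal K$ and
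\begin{equation}\label{succ}
|Q(t)|\ge(1-3\chi)M+g\lambda t\qquad\text{for all }t\le T .
\end{equation}

We claim that, for large $M$, every path that is regular in the sense of Lemma~\ref{limit} succeeds. If not, take a fluid limit of regular paths that fail. By time $C\delta''$ its auxiliary mass has vanished and its state has moved by $O(\delta'')$. If $\delta''$ is small enough, Lemma~\ref{cycle} applies from that time on, after scaling. It gives a time $T'\in(1/(2\lambda),3/\lambda)$ such that $|n(t)|\ge1-2\chi+g\lambda t$ on $[0,T']$. At time $T'$ there is no auxiliary mass, and the fraction out of place is at most $\vartheta\delta/2<\delta'$. So the approximating paths eventually succeed, which is a contradiction.

The probability of failure is therefore at most a constant times $M^{-1/2}$. At the first time $T$ of success, \eqref{succ} gives
\[
|Q(T)|\ge(1+g/5)M\qquad\text{and}\qquad |Q(T)|\ge M+(g-6\chi)\lambda T .
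\]
Restart at $T$ by the strong Markov property, and repeat. The failure probabilities are bounded by a geometric series. Hence, for large $M$, all attempts succeed with positive probability, and in that case $|Q(t)|\ge(g-9\chi)\lambda t$ for all $t$.

Suitable initial states are reachable from the empty state. Indeed, with positive probability $M$ customers arrive and then advance together, one stage at a time and oldest first, until all are in place. By irreducibility the network is transient, and $\liminf|Q(t)|/t\ge(g-9\chi)\lambda$ has positive probability from any state.

Finally, any customer has on average at least $1/q-1$ full laps ahead of it. Thus $\Omega\ge(1-q)(\varrho/\lambda)|Q|$. The martingale \eqref{work} is almost surely $o(t)$, so on the above event
\[
\limsup_{t\to\infty}\frac1t\int_0^tB(s)\,ds\le\sum_j\rho_j-(1-q)\varrho(g-9\chi).
\]
Since $\varrho g=\varrho-1$, this bound and \eqref{loads} give (iii) when $\chi$, $1/\Lambda$ and $q/\delta$ are small.
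\end{proof}

\subsection{Fluid limits}

\begin{lemma}\label{limit}
Fix a routing made of the visits in the table. There is a constant $C_0$, depending on the routing, with the following property. For each initial state with $M$ customers there is a set of \emph{regular} paths, of probability at least $1-C_0M^{-1/2}$. Every sequence of regular paths with $M\to\infty$ has a subsequence along which the numbers of customers in the stages at time $Mt$, divided by $M$, converge locally uniformly to a Lipschitz limit. If the limit starts with auxiliary mass $y$, then from time $Cy$ onwards it has no auxiliary mass and is a fluid solution.
\end{lemma}

\begin{proof}
Consider the following finitely many martingales:
\begin{itemize}
\item the external arrival counts minus their means;
\item the completions in each stage minus the service rate times the effort spent on that stage;
\item the transitions from $k$ to $l$ minus $P_{kl}$ times the completions in $k$;
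\item at MROS stations, the selections of each stage minus the sum of their conditional probabilities.
\end{itemize}
Their variances grow at most linearly. Call a path regular if all of them are bounded by $M^{0.8}$ up to time $M^{1.1}$. Doob's inequality gives the probability bound. The cumulative efforts are Lipschitz, so the Arzel\`a--Ascoli theorem gives convergent subsequences. The limits satisfy \eqref{f1} and \eqref{f2} with auxiliary stages counted separately.

For DPS, \eqref{f3} is the limit of the service rule. For DROS, $\dot D_k$ is proportional to $p_kn_k$ while the station holds fluid, where $p_k$ is the weight of the class of stage $k$. Together with \eqref{f2} this gives \eqref{f3} with $w_k=p_km_k$.

Now let $\alpha_1<\infty$. While the station holds class 2 fluid, the service rule shows that the departure rates $d_1,d_2$ of the two classes satisfy $d_1\le\Gamma d_2$. Also $d_1/\mu_1+d_2/\mu_2=1$. The class 2 fluid thus changes at rate at most $\theta d_1-d_2\le-d_2/2\le-c$. It vanishes by time $Cy$ and remains zero. From then on, each auxiliary stage has $\theta$ times the departure rate of the stage that feeds it. Hence \eqref{f1} and \eqref{f2} hold with compound visits counted as single stages.

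It remains to prove \eqref{f4}. Under FIFO, customers leave in order of arrival. If $\alpha_1<\infty$, each departing class 1 customer is among the $\alpha_1$ oldest of its class. So, for every $r$, the first $r$ class 1 departures differ from the first $r$ class 1 arrivals, initial customers included, by at most $2\alpha_1$ customers. In either case the limit has the following property: if $\sum_{k\in j}(D_k(t')-D_k(t))=\sum_{k\in j}n_k(t)$, then $D_k(t')-D_k(t)=n_k(t)$ for each $k\in j$. Take the first such $t'\ge t$. The station is nonempty on $[t,t')$, so \eqref{f2} gives $t'-t=W_j(t)$.
\end{proof}

\subsection{The synchronized cycle}

\begin{lemma}\label{cycle}
Let $0<\chi<g/10$, and choose $\Lambda$, $1/\eps$, $1/q$ and $L$ large enough, in this order. Take any fluid solution with $|n(0)|=1$ that initially has mass at most $\delta/2$ out of place. Then there is a $T\in[1/\lambda,2/\lambda]$ such that
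\[
|n(t)|\ge1+g\lambda t-\chi\qquad(0\le t\le T),
\]
and the mass out of place at time $T$ is at most $(\tfrac12+\chi)\delta$.
\end{lemma}

We prove this through Lemmas~\ref{env}--\ref{entry}. Fix such a fluid solution. Note that the initial mass and the mass arriving by time $2/\lambda$ add up to $3$.

\textit{Particles.} We represent the fluid by particles that move independently in the deterministic environment $(W_j(t))$. Suppose a particle begins a visit $(m,w)$ to station $j$ at time $s$.
\begin{itemize}
\item At an ordered station it finishes at $s'=s+W_j(s)$, and we give the visit the mark $E=1$.
\item At a sharing station it draws a unit exponential mark $E$. It finishes at the first $s'\ge s$ at which either $W_j(s')=0$ or $(w/m)\int_s^{s'}dt/W_j(t)=E$.
\end{itemize}
It then moves on according to $P$. Initial particles are distributed according to $n(0)$, and fresh ones arrive with intensity $\lambda\,dt$. An initial particle in stage $k$ at an ordered station finishes its first visit at a time with law $dD_k/n_k(0)$ on $[0,W_j(0)]$.

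These rules transform the input $(n_k(0),A_k)$ of each stage into its output $D_k$. For ordered stations this is \eqref{f4}. For sharing stations it follows by solving the linear equation $\dot n_k=\dot A_k-(w_k/m_k)n_k/W_j$ on each interval where $W_j>0$. Iterating \eqref{f1} and using $P^r\to0$, we see that $n_k(t)$ is the mass of the particles in stage $k$ at time $t$. Apart from the initial visits at ordered stations, which last at most $C$, every visit satisfies
\begin{equation}\label{dur}
\frac mwE\min_{[s,s']}W_j\ \le\ s'-s\ \le\ \frac mwE\max_{[s,s']}W_j .
\end{equation}

\textit{The reference point.} Let $a_j(x)$ equal $1/w_j^h$ on bridge $j-1$ and run $j$, equal $1/w_j^\ell$ on bridge $j$, and vanish elsewhere. Put
\[
G(x,t)=\sum_{j=0}^{J-1}a_j(x)W_j(t).
\]
By \eqref{dur}, a visit at $x$ should take about $L\Delta_xG(x,t)$ on average. We therefore define a real function $z$ by
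\[
z(0)=z_0,\qquad \dot z=\frac1{L\bar G(t)},\qquad \bar G(t)=\max\Big\{G(z(t),t),\frac1{8\kappa}\Big\},
\]
solving the equation on one run or bridge at a time. Up to time $2/\lambda$ we have $1/(8\kappa)\le\bar G\le3\kappa$. Let $T$ be the first time $t\ge1/\lambda$ at which $z(t)\in z_0+\Lambda\mathbb Z$. For small $q$ we have $T\le2/\lambda$, and $z$ makes between $c/q$ and $C/q$ laps by time $T$.

The \emph{window} is the set of positions within distance $1$ of $z(t)$ on the circle. Mass outside the window, including that in the entry stage, is \emph{stray}. Let $\tau$ be the largest time in $[0,T]$ such that, throughout $[0,\tau]$, the stray mass is at most $\delta$ and $|n|\ge1/2$. We shall show that $\tau=T$.

\begin{lemma}\label{env}
The following hold on $[0,\tau]$.
\begin{enumerate}
\item[(a)] If $z\in[u_{j-1}+6,u_j+2]$, then $W_i\le C\eps$ at every station $i$ other than $j$. If $z\in[u_j+2,u_j+6]$, the same holds at every station other than $j$ and $j+1$. Consequently $\bar G(t)=G(z(t),t)$.
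\item[(b)] There is a nondecreasing function $V$, bounded by a constant that does not depend on $L$, such that for $s\le t$
\[
|\bar G(t)-\bar G(s)|+\sum_i|W_i(t)-W_i(s)|\le C\eps(1+t-s)+V(t)-V(s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider four sets of stages in bridge $j$, each with a sign $\sigma$:
\begin{itemize}
\item the heavy stages of the first half, and the light stages of the second half ($\sigma=-1$);
\item all heavy stages, and all light stages except the one at $u_j$ ($\sigma=+1$).
\end{itemize}
Each set lies at one station and has a common mean work $m$. It is fed only by completions in bridge $j$, whose total rate is at most $1/b_j$ by \eqref{f2}. Its inflow rate is therefore at most $1/m+\sigma\eps/b_j$.

Let $v$ be the mass in such a set, and suppose that all other mass at its station is stray during $[s,t]$. If $v\ge\eps$ on a subinterval $[s',t]$, then the effort spent on other stages during $[s',t]$ is at most $C\delta(1+(t-s')/\eps)$. At a sharing station this follows from \eqref{f3}. At an ordered station $i$, cover $[s',t]$ by consecutive intervals of the form $[r,r+W_i(r)]$. Each has length at least $c\eps$ and, by \eqref{f4}, contains at most $C\delta$ of such effort. Since $\delta=\eps^3$, we obtain
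\[
v(t)\le v(s')+(\sigma\eps/b_j+C\eps^2)(t-s')+C\delta .
\]
If $v(t)>\eps$, take $s'$ to be the last time in $[s,t]$ at which $v\le\eps$, or $s'=s$ if there is none. In all cases this gives
\begin{align}
v(t)&\le\max\{\eps,\ v(s)-c\eps(t-s)\}+C\delta&&(\sigma=-1),\label{down}\\
v(t)&\le v(s)+C\eps(1+t-s)&&(\sigma=+1).\label{up}
\end{align}

(a) For $z\in[u_{j-1}+10,u_j-2]$ the window lies in run $j$, so the other stations hold only stray mass. For $z\in[u_j-2,u_j+10]$ the same is true of all stations except $j$ and $j+1$.

While $z\in[u_j-2,u_j+2]$, apply \eqref{down} to the heavy stages of the first half, whose mass starts at no more than $\delta$. This gives $W_{j+1}\le C\eps$. While $z\in[u_j+5,u_j+10]$, apply \eqref{down} to the light stages of the second half. The point $z$ needs time at least $cL$ to go from $u_j+5$ to $u_j+6$, and $\eps L$ is large. So $W_j\le C\eps$ for $z\in[u_j+6,u_j+10]$.

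It follows that mass at least $1/4$ is at stations with $a_i(z)>0$. Hence $G(z(t),t)\ge1/(4\kappa)$.

(b) Cut $[0,\tau]$ at the times when $z$ passes the points $u_j-2$, $u_j$, $u_j+2$, $u_j+6$ and $u_j+8$. The number of cuts is at most $C/q$. We let $V$ jump by a large constant at each cut, so it suffices to treat the $W_i$ within a single piece. The total variation of $|n|$ is at most $6$, and we include a multiple of its running variation in $V$.

If $z\in[u_{j-1}+6,u_j-2]$, then by (a)
\begin{equation}\label{solo}
W_j=w_j^h|n|+O(\eps),
\end{equation}
and the other $W_i$ are $O(\eps)$.

If $z\in[u_j+2,u_j+6]$, let $v^\ell$ and $v^h$ be the masses of the two sets with $\sigma=+1$. Both satisfy \eqref{up}, and $v^\ell+v^h=|n|+O(\delta)$. So the increments of each are bounded from below as well as from above. Moreover $W_j=w_j^\ell v^\ell+O(\delta)$ and $W_{j+1}=w^h_{j+1}v^h+O(\delta)$, while the other $W_i$ are $O(\delta)$.

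If $z\in[u_j-2,u_j+2]$, then $W_j=w_j^h|n|-(w_j^h-w_j^\ell)F+O(\eps)$, where $F$ is the mass in the first half of bridge $j$. The other $W_i$ are $O(\eps)$. This period lasts at most $CL$, so at most $CL$ mass completes visits during it. The half bridge has at least $cL$ positions, and the total flows through any two of them differ by at most $3$. Each of these flows is therefore at most $C$. So $F$ has total variation at most $C$ in this period, and we include a multiple of its running variation in $V$.
\end{proof}

Next we follow a particle that is in place at time $0$, or arrives later. We lift its positions to the real line. In the first case we take its first position within $1/2$ of $z_0$. In the second case we take it in $(z-\Lambda,z]$, with $z$ evaluated when the particle leaves the entry stage. If the particle reaches position $x$ at time $s_x\le\tau$, its \emph{lag} there is
\[
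Y(x)=z(s_x)-x .
\]

\begin{lemma}\label{lag}
Outside an event whose probability tends to zero as $L\to\infty$, uniformly in the particle and in the fluid solution, the following hold at all positions reached by time $\tau$.
\begin{enumerate}
\item[(a)] If $Y(x)\ge-3/4$, then $Y(x')_-\le Y(x)_-+C_\Lambda\eps$ for $x\le x'\le x+2\Lambda$, and
\[
Y(x+2\Lambda)_-\le Y(x)_-/\kappa+C_\Lambda\eps .
\]
\item[(b)] If $Y(x)\le15/2$, the same two inequalities hold for the positive parts.
\item[(c)] If $Y(u_{j-1})\le\Lambda-8\kappa-1$, then $Y(u_j)\le\max\{Y(u_{j-1})-1,\,7\}$.
\end{enumerate}
Also, $z$ advances by $O(L^{-1/2})$ during any single visit on the circle.
\end{lemma}

\begin{proof}
Put $R(y)=G(y,s_y)/\bar G(s_y)$. We first show that, for $x\le x'\le x+2\Lambda$,
\begin{equation}\label{clock}
\Big|z(s_{x'})-z(s_x)-\sum_{x\le y<x'}\Delta_yR(y)\Big|\le C_\Lambda\eps .
\end{equation}
Consider a visit $(m,w)$ at position $y$ to station $i$, lasting from $s$ to $s'\le\tau$. By \eqref{dur} we have $s'-s\le CE$. By \eqref{dur} and Lemma~\ref{env}(b),
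\[
z(s')-z(s)=\frac1L\int_s^{s'}\frac{dt}{\bar G(t)}
=\frac{E\,m\,W_i(s)}{L\,w\,\bar G(s)}+\frac EL\,O\big(\eps(1+E)+V(s')-V(s)\big).
\]
Condition on the past, before the station and the mark of this visit are drawn. The first term then has variance $O(L^{-2})$ and mean $\Delta_y(R(y)+O(\eps))$. This is immediate in a run. In bridge $j$ it follows from $(1-f_j)m_j^\ell=f_jm_{j+1}^h=b_j$. The positions $u_j$ are exceptions, but they contribute only $O(1/L)$ per lap.

Look at the first $C'L$ visits on the circle, where $C'$ does not depend on $L$ and is so large that these visits would take the particle beyond $z(T)+2$. Stop when a visit would begin after $\tau$. With probability tending to one, all marks are at most $\sqrt L$. By Doob's inequality, with probability tending to one, the centred partial sums of the first terms and of $E(1+E)/L$ all stay within $\eps$ of zero. We call the particle \emph{atypical} from the moment one of these bounds fails.

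For a typical particle the terms in $V$ telescope and add up to $o(1)$, and an initial visit contributes $O(L^{-1/2})$. This proves \eqref{clock} and the last assertion of the lemma. By (a), proved next, a typical particle stays behind $z+1$. So it makes fewer than $C'L$ visits before $\tau$.

Lemma~\ref{env}(a) gives the following values of $R(y)$, where $z=z(s_y)$ and locations are taken on the circle.
\begin{enumerate}
\item[(R1)] Always $R\le\kappa+C\eps$. If $y$ and $z$ are in the same bridge, then $R=1$.
\item[(R2)] If $z\in[u_{j-1}+6,u_j+2]$, then $R=a_j(y)/a_j(z)+O(\eps)$.
\item[(R3)] If $y$ is in run $j$, then $R\le1+C\eps$. If in addition $z$ is in bridge $j$, then $R\le1/\kappa_j$. If instead $z\notin[u_{j-1}+2,u_j+6]$, then $R\le C\eps$.
\end{enumerate}
In particular, $R\ge1-C\eps$ whenever $-1\le Y\le0$, and $R\le1+C\eps$ whenever $0\le Y<8$. A single step changes $Y$ by $O(L^{-1/2})$. Apply \eqref{clock} from the last position at which $Y\ge-Y(x)_-$, or respectively $Y\le Y(x)_+$. This gives the first inequality in (a) and in (b).

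For the second inequalities, choose $u_j\in[x+8,x+8+\Lambda)$ with $\kappa_j=\kappa$. Suppose the particle reaches $u_j$ when $z$ is a distance $d\le1$ behind. Until $z$ reaches $u_j$, we have $R=\kappa+O(\eps)$ by (R2). So at that moment the particle is ahead by at most $d/\kappa+C_\Lambda\eps$. Suppose instead that $z$ reaches $u_j$ when the particle is a distance $d$ behind, in the situation of (b). Then $z$ stays in bridge $j$ until the particle arrives, and $R\le1/\kappa$ by (R3). So $Y(u_j)\le d/\kappa+C_\Lambda\eps$. Applying the first inequalities before and after this crossing completes (a) and (b).

For (c), (R1) shows that the particle enters run $j$ when $z$ equals some
\[
\zeta\le u_{j-1}+Y(u_{j-1})+8\kappa+C_\Lambda\eps<u_{j-1}+\Lambda .
\]
By (R3), $R\le C\eps$ in this run while $u_j+6<z<u_{j-1}+\Lambda+2$. Here $u_j+6<u_{j-1}+\Lambda$, because $J\ge2$. By \eqref{clock}, the particle finishes the run before $z$ exceeds $\max\{\zeta,u_j+6\}+C_\Lambda\eps$. Since $\Lambda_j\ge8\kappa+2$, this proves (c).
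\end{proof}

Call a time $t\le\tau$ \emph{bad} if $z(t)\in(-8\kappa-1,0)+\Lambda\mathbb Z$. Lemma~\ref{lag}(c) does not cover particles that join the circle at bad times. The entry stage is designed to make these rare.

\begin{lemma}\label{entry}
Whatever its arrival time, a particle leaves the entry stage at a bad time with probability at most $C\delta/\Lambda_1$.
\end{lemma}

\begin{proof}
The bad times form intervals of length at most $CL$. During these, $z$ is in run $0$, so $W_0\ge c$. In such an interval, entry visits end at rate at most $C$ if station $0$ is sharing, and at least $c$ apart if it is ordered. Each is the last one with probability $1/K$. Given the past, the particle therefore leaves the entry stage in a given bad interval with probability at most $CL/K=C\delta/\Lambda_1$.

Between two bad intervals there is a period of length at least $cL\Lambda_1$ in which the window lies in run $1$. Station $0$ then holds only stray mass, so $W_0\le C\delta$. By \eqref{dur}, with probability at least $1/2$ this period has room for $cL\Lambda_1/\delta=cK$ entry visits. The particle thus leaves the entry stage during it with conditional probability at least $c$. Hence the expected number of bad intervals that it meets in the entry stage is at most $C$.
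\end{proof}

\begin{proof}[Proof of Lemma~\ref{cycle}]
Call a particle \emph{lost} if it is initially out of place, and also from the moment it joins the circle at a bad time or becomes atypical. By Lemmas~\ref{lag} and~\ref{entry}, the mass lost by time $\tau$ is at most
\[
\delta/2+C\delta/\Lambda_1+o(1)\le(\tfrac12+\tfrac23\chi)\delta
\]
for large $\Lambda$ and $L$. It matters here that $C$ does not depend on $\Lambda$.

Consider the particles that are not lost. Those initially in place start with $|Y|\le1/2$. Iterating Lemma~\ref{lag}(a) and (b), they keep $|Y|\le1/2+C_\Lambda\eps$, and have $|Y|\le1/4$ after a bounded number of laps. The others join the circle with $0\le Y\le\Lambda-8\kappa-1$. By (a) they keep $Y\ge-C_\Lambda\eps$. By (c) they reach $Y\le7$ within $\Lambda$ runs, and by (b) they have $|Y|\le1/4$ for good after a bounded number of further laps. This takes time at most $C_\Lambda L$.

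The stay in the entry stage is bounded by $C$ times the sum of its marks, and this sum has mean $K$. So at any time, the fresh particles that are in the entry stage, or left it less than $C_\Lambda L$ ago, have mass at most
\[
\lambda(CK+C_\Lambda L)\le C_\Lambda q/\delta\le\chi\delta/3
\]
for small $q$. We conclude that, at every $t\le\tau$,
\begin{equation}\label{stray}
\text{all but $(\tfrac12+\chi)\delta$ of the mass lies within $3/4$ of $z(t)$.}
\end{equation}
If $t=\tau=T$, we may replace $3/4$ by $1/2$, since $z$ has then made at least $c/q$ laps.

It remains to bound the mass that leaves the network by a time $t\le\tau$. Lost particles account for at most $\delta$. For $r\ge1$, let $e_r$ be the mass of particles that complete a lap at the lifted position $r\Lambda$ by time $t$ without having been lost. A fraction $q$ of this mass leaves there. Clearly $e_1\le3$.

For $r\ge2$, let $I_r$ be the time interval in which $z\in[(r-1)\Lambda-1,r\Lambda-1]$, and let $\underline n_r=\min_{I_r}|n|$. The particles counted in $e_r$ reach $r\Lambda$ with lag in $[-1,\Lambda]$. So $e_r=0$ unless $I_r\subset[0,t]$. In that case, at any instant of $I_r$ each of them is either in the network or will arrive within time $CL\Lambda$. Hence $e_r\le\underline n_r+Cq$.

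On the other hand, \eqref{solo} gives $\bar G=|n|+O(\eps)$ when $z\in[u_{j-1}+8,u_j-2]$. So $I_r$ has length at least $L(\Lambda-10J)(\underline n_r-C\eps)$. There are at most $C/q$ laps, and therefore
\[
q\sum_re_r\le\frac{qt}{L(\Lambda-10J)}+C(\eps+q)\le\frac{\lambda t}{\varrho}+C\Big(\frac1\Lambda+\eps+q\Big).
\]
Thus $|n(t)|\ge1+g\lambda t-\chi>1/2$ on $[0,\tau]$, for a suitable choice of the parameters.

If $\tau<T$, then this bound, \eqref{stray} and the continuity of $n$ and $z$ show that the conditions defining $\tau$ hold a little beyond $\tau$. Hence $\tau=T$. As $z(T)=z_0$ on the circle, the lemma follows.
\end{proof}

\subsection{Neutral networks}

\begin{lemma}\label{neutral}
Suppose that all stations are neutral, and fix a routing with $\max_j\rho_j<1$. Then there is a $T_0$ such that every fluid solution with $|n(0)|=1$ vanishes from time $T_0$ onwards.
\end{lemma}

\begin{proof}
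We add the entropy functions of \cite{B96a,B96b}. In this proof, constants may depend on the routing. At a sharing station we may take all $w_k=1$. At an ordered station all $m_k$ have a common value $m$.

Put $x_k=\dot D_k/\lambda_k$ and $y_k=\dot A_k/\lambda_k$, which are bounded, and let $\phi(x)=x\log x-x+1$. For sharing and ordered stations respectively, define
\[
H_j=\sum_{k\in j}n_k\log\frac{n_k}{\lambda_km_kW_j},\qquad
H_j(t)=\sum_{k\in j}\lambda_k\int_t^{t+W_j(t)}x_k\log x_k\,ds .
\]
The log-sum inequality gives $H_j\ge\log(1/\rho_j)\sum_{k\in j}n_k$. So $H=\sum_jH_j$ satisfies $c|n|\le H\le C|n|$.

At an ordered station, \eqref{f4} gives $y_k(t)=x_k(t+W_j(t))(1+\dot W_j(t))$. Differentiation now yields
\[
\dot H_j=\sum_{k\in j}\lambda_k\big(\phi(y_k)-\phi(x_k)\big)-
\begin{cases}\sum_{k\in j}\lambda_kx_k\,\phi(y_k/x_k)&\text{(sharing)},\\ \phi(1+\dot W_j)/m&\text{(ordered)}.\end{cases}
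\]
To justify this in integrated form for a sharing station, replace each $n_k$ in $H_j$ by $n_k+rW_j$, which makes $H_j$ Lipschitz, and let $r\downarrow0$.

Since $\lambda_ky_k=\nu_k+\sum_l\lambda_lP_{lk}x_l$, each $y_k$ is a convex combination of $1$ and the $x_l$. The function $\phi$ is uniformly convex on bounded sets. Summing over the stations, we get
\[
-\dot H\ge c\Big(\sum_{l\text{ exit}}(x_l-1)^2+\sum_{P_{lk}>0}(x_l-y_k)^2+\sum_{k\text{ sharing}}(x_k-y_k)^2+\sum_{j\text{ ordered}}\dot W_j^2\Big),
\]
where an exit is a stage from which customers can leave the network. Each square on the right therefore has integral at most $C$ over $[0,\infty)$.

A bound on $x_k-1$ in $L^2[0,\infty)$ now implies one on $y_k-1$. At a sharing station this is immediate. At an ordered station it follows from $y_k-1=(x_k(t+W_j)-1)(1+\dot W_j)+\dot W_j$ by a change of variable. In turn we obtain a bound on $x_l-1$ whenever $P_{lk}>0$. Working backwards from the exits gives $\int_0^\infty(x_k-1)^2dt\le C$ for every $k$.

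When $W_j>0$, \eqref{f2} forces $x_k\ge1/\rho_j>1$ for some $k\in j$. Hence the network is nonempty for a total time of at most $C$. Once it is empty, $H=0$, and $H$ cannot increase.
\end{proof}

We can now read off the consequences for the individual policies.

\begin{corollary}\
\begin{itemize}
\item The set of load vectors in $(0,\infty)^J$ at which every routing is positive recurrent has interior $\{\max_j\rho_j<1\}$ if all stations are neutral, and $\{\sum_j\rho_j<1\}$ otherwise.
\item Take two egalitarian processor sharing stations, each with two classes of rates $\mu_1\ne\mu_2$, and let $0<\eta<1/2$. There is a routing with both loads below $1/2+\eta$ that is positive recurrent, but becomes transient when one station is switched to random order service with equal weights. The same holds for a switch to FIFO and, for any rates, for a switch to DPS with $p_1\ne p_2$.
\item Take $J>N\ge2$ stations that use GPS or WFQ, each with $N$ classes of equal weights and equal rates. There is a transient routing in which the total load of every station is below $1/N$, the share of the server guaranteed to each of its classes.
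\end{itemize}
\end{corollary}

\begin{proof}
The first item follows from Theorem~\ref{main}, since a network with a load above one is not positive recurrent. For the second, apply (iii) to the switched network with $\rho^*_j=(1+\eta)/2$, and apply (ii) to the original network with the same routing. For the third, apply (iii) with a common value $\rho_j^*\in(1/J,1/N)$.
\end{proof}

\section{Discussion}

We have found, up to its boundary, the region of station loads in which a given collection of FIFO, MPS and MROS stations is stable for every routing. It is either the unit cube or the unit simplex, with nothing in between. In the second case the network can be driven to keep about one server busy, which is the least that a nonempty work conserving network can do.

This also settles what remains of the equivalence of \cite{AB} for stability when the service rates depend on the class. Among the MPS policies for two or more classes, only egalitarian processor sharing preserves the full region. Among the MROS policies, only DROS with weights proportional to the service rates does so.

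The theorem concerns the worst routing, and a particular routing may well be stable far outside the simplex. Our routes revisit each station many times, and their length grows without bound as the stations approach neutrality. We have not treated the boundary $\sum_j\rho_j=1$, non-exponential service times, or routes on which no station is visited twice. The last restriction would be the most interesting to understand, since the compression in our construction comes from repeated visits to one station.

\end{document}
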